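# Optimizing the F-Measure when the Bayes Classifier Is in the Class: Label Cardinalities Determine the Cost of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the instance-wise $F_\beta$-measure for $m$ labels and nonempty label sets. We assume that every component of some Bayes classifier lies in a finite base class $\mathcal G$, and we assume no model for the probabilities. The cost of learning turns out to be governed by the number $q$ of distinct sizes of the label sets.

We introduce a plug-in rule that attains regret $\varepsilon$ with $\mathrm{poly}(m^q,\log|\mathcal G|,1/\varepsilon)$ examples and calls to a weighted binary learner for conjunctions of at most $q$ base classifiers. The order $q$ is optimal in the statistical query model: if $\mathcal G$ consists of $d$ Boolean features and the constants, the query complexity is $\Theta(d^q)$ for suitable fixed $m$, $\varepsilon$ and tolerance. For rational $\beta^2$, a learner polynomial in $d$, $m$ and $1/\varepsilon$, uniformly in $q$, would learn noisy parities in dimension $N$ in time $2^{O(\sqrt N)}$.

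For $q=1$, an ordinary binary learner suffices. For $q=2$ and large $m$, every black-box reduction to that learner with at most $|\mathcal G|^{1/10}$ examples and calls can be held to an $F_\beta$-measure near $0$, while the Bayes classifier attains nearly $1/2$.

## 1. Introduction

The $F_\beta$-measure is a standard way of comparing a predicted set of labels with the relevant one. Two families of methods optimize it. Structured loss minimization fits a decision rule by means of a convex bound on the loss (Petterson & Caetano, 2010; 2011). Plug-in rules estimate about $m^2$ conditional probabilities and compute the best prediction from them (Dembczyński et al., 2011; Waegeman et al., 2014). Dembczyński et al. (2013) proved that their plug-in rule, EFP, is consistent and that the structured support vector machines are not.

That result concerns minimization over all functions. With a restricted model, it applies when the model can represent the required probabilities. Later work has the same limitation. The bounds of Nowak-Vila et al. (2019) and Zhang et al. (2020) involve the regret of a probability estimate, and those of Mao et al. (2024) involve a minimizability gap of the surrogate loss. Neither quantity has to vanish when the decision rule is simple but the probabilities are complicated. Zhang (2026) showed that every calibrated convex surrogate for $F_1$ needs order $m^2$ outputs, but this does not constrain other algorithms.

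The main promise of direct loss minimization is that a simple decision rule should be enough. We ask whether an efficient algorithm can keep this promise. Suppose that each component of a Bayes classifier belongs to a class $\mathcal G$ for which binary classification is tractable. Under the Hamming loss, training one classifier per label is then consistent. Under the $F_\beta$-measure, a search through $\mathcal G^m$ needs only $O(m\log|\mathcal G|/\varepsilon^2)$ examples, but it visits $|\mathcal G|^m$ candidates. The question is therefore computational; see Raman et al. (2023) for the statistical theory.

The answer depends on the number $q$ of distinct label cardinalities. Dembczyński et al. (2013) observed that this number tends to be small, which makes EFP cheap to train. We show that without a probability model it moves into the exponent. For nonempty label sets, a finite class $\mathcal G$, and a Bayes classifier in $\mathcal G^m$, we prove the following.

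- A new plug-in rule, fitted with conjunctions of at most $q$ base classifiers, is consistent even if its probability estimates are wrong. Its running time is $|\mathcal G|^q\,\mathrm{poly}(m^q,\log|\mathcal G|,1/\varepsilon)$. If all cardinalities are within a factor $\kappa$ of each other, $q$ can be replaced by $O(\sqrt\kappa\log(2/\varepsilon))$ (Section 5).
- The exponent $q$ is exact for statistical query algorithms, at accuracy $\varepsilon=2^{-O(q)}$ and a small constant tolerance. This holds even when each Bayes decision is a single feature or a constant. For rational $\beta^2$, no algorithm is polynomial in all parameters unless noisy parities can be learned far faster than is known (Section 6).
- Black-box reductions to ordinary binary classification can be consistent for $q=1$. For $q=2$ and many labels, every reduction of cost at most $|\mathcal G|^{1/10}$ can be forced to an $F_\beta$-measure near $0$, against nearly $1/2$ for the Bayes classifier (Section 7).

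Our fitting procedure is the residual boosting used for multicalibration (Hébert-Johnson et al., 2018), with tests that depend on the current decision, as in Zhao et al. (2021). Gopalan et al. (2022) derive guarantees for convex losses from such tests. Gopalan et al. (2023) cover arbitrary losses by testing against the loss composed with each hypothesis, which here is a function of all $m$ base classifiers.

The step that lowers $m$ to $q$ is to weight the regret by a polynomial in the size of the *unknown* Bayes prediction. It combines the clearing of denominators from fractional programming (Dinkelbach, 1967) with reweighting of the kind used under Massart noise (Chen et al., 2020).

Chen et al. (2020) also show that reaching the Bayes risk can be hard for statistical query algorithms when the Bayes classifier is a halfspace. In our lower bounds, the binary problem is either trivial or solved by an oracle. The F-measure of pooled confusion counts does reduce to cost-sensitive classification (Parambath et al., 2014), but it is a different objective.

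## 2. Multi-Label Classification

We identify a subset of the $m\ge2$ labels with its indicator vector $\boldsymbol y\in\{0,1\}^m$, and call $|\boldsymbol y|=\sum_i y_i$ its *cardinality*. Training examples are independent copies of a pair $(\boldsymbol X,\boldsymbol Y)$. **Throughout, $\boldsymbol Y$ is assumed to be nonempty.**

Fix $\beta>0$ and put $b=\beta^2$ and $c=1+\beta^2$. All unspecified constants, including degrees of polynomial bounds, may depend on $\beta$. The utility of a prediction $\boldsymbol h$ is

$$F_\beta(\boldsymbol y,\boldsymbol h)=\frac{c\,|\boldsymbol y\cap\boldsymbol h|}{b|\boldsymbol y|+|\boldsymbol h|}.$$

Let $u(\boldsymbol h\,|\,\boldsymbol x)=\mathbb E[F_\beta(\boldsymbol Y,\boldsymbol h)\,|\,\boldsymbol x]$. The conditional regret and the regret of a classifier are

$$r_{\boldsymbol h}(\boldsymbol x)=\max_{\boldsymbol h'}u(\boldsymbol h'\,|\,\boldsymbol x)-u(\boldsymbol h(\boldsymbol x)\,|\,\boldsymbol x),\qquad \mathrm{Reg}(\boldsymbol h)=\mathbb E\,r_{\boldsymbol h}(\boldsymbol X).$$

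A *Bayes classifier* is one of regret zero. Let $\mathcal G$ be a finite class of functions $\mathcal X\to\{0,1\}$.

**Definition 1.** *A problem is well-specified if $\mathcal G^m$ contains a Bayes classifier.*

Let $\mathcal G_t$ consist of all products of at most $t$ members of $\mathcal G$, including the empty product $1$. An *oracle of order $t$* takes instances $\boldsymbol x_j$ with real weights $w_j$ and returns some $g\in\mathcal G_t$ maximizing $\sum_jw_jg(\boldsymbol x_j)$. Order $1$ is ordinary weighted binary classification. Order $t$ can always be implemented by trying at most $(|\mathcal G|+1)^t$ products.

## 3. Bayes Classifier for the $F_\beta$-Measure

Define $m\times m$ matrices, indexed by a label $i$ and a cardinality $s$, by

$$\Phi(\boldsymbol y)_{is}=y_i[\![\,|\boldsymbol y|=s\,]\!],\qquad \Lambda(\boldsymbol h)_{is}=\frac{c\,h_i}{bs+|\boldsymbol h|}.$$

With the Frobenius inner product, $F_\beta(\boldsymbol y,\boldsymbol h)=\langle\Lambda(\boldsymbol h),\Phi(\boldsymbol y)\rangle$. Hence

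$$u(\boldsymbol h\,|\,\boldsymbol x)=\langle\Lambda(\boldsymbol h),\boldsymbol P(\boldsymbol x)\rangle,\qquad \boldsymbol P(\boldsymbol x)=\mathbb E[\Phi(\boldsymbol Y)\,|\,\boldsymbol x].$$

The matrix $\boldsymbol P(\boldsymbol x)$ is the one estimated by EFP.

For any matrix $\boldsymbol V$, the General F-Measure Maximizer (GFM) of Dembczyński et al. (2011) maximizes $\langle\Lambda(\boldsymbol h),\boldsymbol V\rangle$ in time $O(m^3)$. For each $k$, it selects the $k$ labels with the largest values of $\sum_sV_{is}/(bs+k)$, and it then compares the candidates. We fix a rule for ties and write $\mathrm{GFM}(\boldsymbol V)$ for the result. The matrix $\boldsymbol V$ need not come from a distribution.

For $|\boldsymbol h|=k\ge1$, we have $\sum_{s\ge1}(bs+k)^{-2}\le1/(bk)$. Consequently,

$$\|\Lambda(\boldsymbol h)\|\le\gamma:=c/\beta\qquad\text{for all }\boldsymbol h.\tag{1}$$

## 4. Plug-in Rule Classifier

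The *Residual-fitting $F_\beta$ Plug-in classifier* (RFP) of order $t$ has a step size $\alpha\in(0,1)$. It maintains a function $\boldsymbol V:\mathcal X\to[0,1]^{m\times m}$, initially zero, and the classifier $\boldsymbol h(\boldsymbol x)=\mathrm{GFM}(\boldsymbol V(\boldsymbol x))$.

Let $E_{is}$ be the matrix whose only nonzero entry is a one in position $(i,s)$. A *test* is a function of one of the forms

$$\Psi(\boldsymbol x)=\pm g(\boldsymbol x)E_{is},\qquad \Psi(\boldsymbol x)=\pm g(\boldsymbol x)\Lambda(\boldsymbol h(\boldsymbol x))/\gamma,\qquad g\in\mathcal G_t.$$

The first form checks a probability estimate on the region $g=1$. The second checks the estimated $F_\beta$-measure of the current prediction on that region. Given $n$ training examples, RFP repeats two steps.

1. With $2(m^2+1)$ oracle calls, find a test that maximizes $\frac1n\sum_j\langle\Psi(\boldsymbol x_j),\Phi(\boldsymbol y_j)-\boldsymbol V(\boldsymbol x_j)\rangle$.
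2. If this value is at most $\alpha$, return $\boldsymbol h$. Otherwise replace $\boldsymbol V$ by $\boldsymbol V+\alpha\Psi$ and clip all entries to $[0,1]$.

A prediction for a new instance is computed by replaying the updates.

**Lemma 1.** *RFP makes at most $m/\alpha^2$ updates. Let $H=2(m^2+1)(|\mathcal G|+1)^t$, and suppose that*

$$n\ge\frac{2m^2}{\alpha^2}\Big[\Big(\frac m{\alpha^2}+2\Big)\ln H+\ln\frac1\delta\Big].$$

*Then, with probability at least $1-\delta$, the final residual $\boldsymbol D=\boldsymbol P-\boldsymbol V$ satisfies*

$$|\mathbb E[gD_{is}]|\le2\alpha,\qquad |\mathbb E[g\langle\Lambda(\boldsymbol h),\boldsymbol D\rangle]|\le2\gamma\alpha\tag{2}$$

*for all $g\in\mathcal G_t$ and all $i,s$. All functions here are evaluated at $\boldsymbol X$.*

*Proof.* The sample mean of $\|\Phi(\boldsymbol y)-\boldsymbol V(\boldsymbol x)\|^2$ is initially at most $m$. By (1), each test has norm at most $1$ at every instance. Adding $\alpha\Psi$ therefore lowers this mean by at least $2\alpha^2-\alpha^2$, and clipping does not raise it. This bounds the number of updates.

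A possible final $\boldsymbol V$, together with one of its tests, is specified by at most $m/\alpha^2+1$ choices from $H$ options. There are at most $H^{m/\alpha^2+2}$ such sequences. For each of them, $\langle\Psi,\Phi(\boldsymbol Y)-\boldsymbol V\rangle$ lies in $[-m,m]$. By Hoeffding's inequality, its expectation exceeds its sample mean by more than $\alpha$ with probability at most $\exp(-n\alpha^2/(2m^2))$. A union bound and the stopping rule give (2). □

## 5. Statistical Consistency

Condition (2) does not force $\boldsymbol V$ to be close to $\boldsymbol P$. Nevertheless, it controls the regret. For $\varepsilon\in(0,1)$, choose

$$\alpha=\frac{\varepsilon}{2(\gamma+m+m^2c/b)(1+mc/b)^t}.\tag{3}$$

The number of examples, the number of oracle calls and all remaining computation are then polynomial in $m^t$, $\log|\mathcal G|$, $1/\varepsilon$ and $\log(1/\delta)$. The following bound does not require the problem to be well-specified.

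**Theorem 1.** *Run RFP of order $t$ with step size (3) and with $n$ as in Lemma 1. With probability at least $1-\delta$, for all $\boldsymbol g\in\mathcal G^m$ and all $\sigma_1,\dots,\sigma_t\in[1,m]$,*

$$\mathrm{Reg}(\boldsymbol h)\le\mathrm{Reg}(\boldsymbol g)\prod_{j=1}^t\Big(1+\frac m{b\sigma_j}\Big)+\frac cb\,\mathbb E\prod_{j=1}^t\Big|1-\frac{|\boldsymbol Y|}{\sigma_j}\Big|+\varepsilon.$$

*Proof.* Assume (2). Put

$$Q(k)=\prod_{j=1}^t\Big(1+\frac k{b\sigma_j}\Big)=\sum_{j=0}^ta_jk^j,\qquad K(\boldsymbol x)=\sum_ig_i(\boldsymbol x).$$

The coefficients $a_j$ are nonnegative, and $1\le Q(K)\le Q(m)$. Conditional regrets are nonnegative, so

$$\mathrm{Reg}(\boldsymbol h)\le\mathbb E[Q(K)r_{\boldsymbol h}]\le Q(m)\mathrm{Reg}(\boldsymbol g)+\mathbb E\big[Q(K)\langle\Lambda(\boldsymbol g)-\Lambda(\boldsymbol h),\boldsymbol P\rangle\big].$$

By the definition of GFM, $\langle\Lambda(\boldsymbol g)-\Lambda(\boldsymbol h),\boldsymbol V\rangle\le0$ at every instance. The last expectation is thus at most

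$$\mathbb E[Q(K)\langle\Lambda(\boldsymbol g),\boldsymbol D\rangle]-\mathbb E[Q(K)\langle\Lambda(\boldsymbol h),\boldsymbol D\rangle].\tag{4}$$

Expanding the powers of $K$ expresses $Q(K)$ as a nonnegative combination of members of $\mathcal G_t$, with total weight $Q(m)$. By (2), the second term of (4) has absolute value at most $2\gamma\alpha Q(m)$.

For the first term, divide with remainder:

$$\frac{Q(k)}{bs+k}=Q_s(k)+\frac{Q(-bs)}{bs+k},\qquad Q_s(k)=\sum_{j=1}^ta_j\sum_{l<j}k^l(-bs)^{j-1-l}.$$

The first term of (4) becomes

$$c\sum_{i,s}\mathbb E[g_iQ_s(K)D_{is}]+\sum_sQ(-bs)\,\mathbb E\sum_i\Lambda(\boldsymbol g)_{is}D_{is}.\tag{5}$$

Since $Q_s$ has degree $t-1$, the function $g_iQ_s(K)$ is a combination of members of $\mathcal G_t$. The absolute values of its coefficients sum to at most

$$\sum_{j=1}^ta_j\sum_{l<j}m^l(bm)^{j-1-l}\le\sum_{j=1}^ta_j(cm)^{j-1}\le\frac{Q(cm)}{cm}.$$

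The first sum in (5) is therefore at most $2\alpha mQ(cm)$.

For the second sum, note that $0\le\Lambda(\boldsymbol g)_{is}\le c/(bs)$ and that $\mathbb E\sum_iP_{is}=s\Pr(|\boldsymbol Y|=s)$. By (2) with $g=1$, we also have $\mathbb E\sum_iV_{is}\le s\Pr(|\boldsymbol Y|=s)+2m\alpha$. As $\boldsymbol P$ and $\boldsymbol V$ are both nonnegative,

$$\Big|\mathbb E\sum_i\Lambda(\boldsymbol g)_{is}D_{is}\Big|\le\frac cb\big(\Pr(|\boldsymbol Y|=s)+2m\alpha\big).$$

Since $|Q(-bs)|\le Q(cm)$, the second sum is at most

$$\frac cb\,\mathbb E\big|Q(-b|\boldsymbol Y|)\big|+\frac{2c}b\,\alpha m^2Q(cm).$$

Finally, $Q(cm)\le(1+mc/b)^t$, so by (3) the terms containing $\alpha$ add up to at most $\varepsilon$. □

**Corollary 1.** *On a well-specified problem, each of the following holds with probability at least $1-\delta$.*

*(a) If $|\boldsymbol Y|$ takes at most $q$ values, RFP of order $q$ has regret at most $\varepsilon$.*

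*(b) If the ratio of the largest to the smallest cardinality is $\kappa$, RFP of order $\lceil\frac12\sqrt\kappa\ln\frac{2c}{b\varepsilon}\rceil$ has regret at most $2\varepsilon$.*

*(c) RFP of order $1$ has regret at most $\varepsilon+\frac cb\min_{\sigma\in[1,m]}\mathbb E\big|1-|\boldsymbol Y|/\sigma\big|$.*

*Proof.* Take a Bayes classifier for $\boldsymbol g$. Part (c) is then immediate. For (a), let the $\sigma_j$ run through the values of $|\boldsymbol Y|$. This also covers (b) when $\kappa=1$.

For $\kappa>1$, let the $\sigma_j$ be the roots of the Chebyshev polynomial $T_t$, mapped to the interval between the extreme cardinalities. On this interval,

$$\prod_j\Big|1-\frac s{\sigma_j}\Big|\le\frac1{T_t\big(\frac{\kappa+1}{\kappa-1}\big)}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t\le2e^{-2t/\sqrt\kappa}.\qquad\square$$

## 6. Computational Complexity

In this section, $\mathcal X=\{0,1\}^d$, and $\mathcal G$ consists of the $d$ features and the two constants. A well-specified problem then has a linear Bayes classifier that reads at most one feature per label.

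We first show that $q$ cardinalities let the $F_\beta$-measure reward the parity of $q$ decisions. Zhang (2026) used ties among all supersets of a core set, together with the nonsingularity of Cauchy matrices, to bound the dimension of surrogates. We perturb a tie of this kind and control the size of the perturbation.

Number the labels from $0$. Call a prediction *regular* if it equals $\{0\}\cup T$ with $T\subseteq\{1,\dots,q\}$.

**Lemma 2.** *For every $q\ge1$, there are $m=O(q^2)$, a number $\Gamma\ge2^{-O(q)}$, and label distributions $P_+,P_-$ with cardinalities in $\{q+1,\dots,2q\}$ such that:*

*(i) under $P_\pm$, the prediction $\{0\}\cup T$ has utility $v_\pm\pm\Gamma(-1)^{|T|}$, where $v_\pm$ does not depend on $T\subseteq\{1,\dots,q\}$;*

*(ii) under either distribution, every irregular prediction is worse than every regular one by at least $2\Gamma$.*

*For rational $b$, both distributions can be sampled in expected time polynomial in $q$.*

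*Proof.* Let $s$ range over $q+1,\dots,2q$. Put $\zeta_s=bs+1$ and $p(j)=\prod_s(\zeta_s+j)$. Let $\tilde p$ be the polynomial of degree at most $q$ with $\tilde p(j)=(-1)^jp(j)$ for $j=0,\dots,q$. Partial fractions for $\tilde p/p$ give

$$a_\infty+\sum_s\frac{a_s}{\zeta_s+j}=(-1)^j\quad(j=0,\dots,q),\qquad a_s=\frac{\tilde p(-\zeta_s)}{p'(-\zeta_s)}.\tag{6}$$

All the numbers $\zeta_s+j$ are at most $2cq$. Lagrange's formula and the equal spacing of the $\zeta_s$ yield

$$|\tilde p(-\zeta_s)|\le\frac{(2cq)^{2q}2^q}{q!},\qquad |p'(-\zeta_s)|\ge\frac{b^{q-1}(q-1)!}{2^{q-1}}.$$

Since $q!\ge(q/e)^q$, it follows that $|a_s|\le2^{O(q)}$.

Add $\lceil4q(2bq+1)\rceil$ filler labels to the labels $0,\dots,q$, and set

$$\mu=\frac{\min(b,1/2)}{(2bq+1)(2bq+m)},\qquad \eta=\frac{\mu}{4\max(1,\max_s|a_s|)},\qquad \Gamma=\frac{c\eta}q.$$

To sample from $P_\pm$, choose $s$ uniformly and include label $0$. Include each of the labels $1,\dots,q$ independently with probability $\pi_s=(1\mp\eta a_s)/\zeta_s$, which lies in $[0,1]$. Complete the set to size $s$ with uniformly chosen fillers.

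Given $s$, a regular prediction with $|T|=j$ has utility

$$c\,\frac{1+\pi_sj}{\zeta_s+j}=c\pi_s\pm\frac{c\eta a_s}{\zeta_s+j}.$$

Averaging over $s$ and applying (6) proves (i).

Now let $\boldsymbol h$ contain $j$ of the labels $1,\dots,q$ and $z$ fillers. Given $s$, each filler is relevant with a probability $f_s\le1/(2\zeta_s)$, and

$$\frac{\mathbb E[F_\beta(\boldsymbol Y,\boldsymbol h)\,|\,s]}c-\frac1{\zeta_s}=\frac{(h_0-1)bs/\zeta_s+z(f_s-1/\zeta_s)}{bs+|\boldsymbol h|}+\frac{j(\pi_s-1/\zeta_s)}{bs+|\boldsymbol h|}.$$

The first fraction on the right is zero for regular $\boldsymbol h$ and at most $-\mu$ otherwise. The second has absolute value at most $\mu/4$. The gap in (ii) is therefore at least $c\mu/2\ge2\Gamma$.

For rational $b$, all parameters are rationals computable in time polynomial in $q$. □

For a function $\chi:\mathcal X\to\{\pm1\}$, consider the conditional distribution

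$$P(\cdot\,|\,\boldsymbol x)=\tfrac34P_{\chi(\boldsymbol x)}+\tfrac14P_{-\chi(\boldsymbol x)}.\tag{7}$$

Its Bayes predictions are the regular ones with $(-1)^{|T|}=\chi(\boldsymbol x)$. Every other prediction has conditional regret at least $\Gamma$. This has two consequences.

First, if $\chi$ is the parity of $q$ features, the problem is well-specified: assign these features to the labels $1,\dots,q$ and constants to the others.

Second, put $\varepsilon_q=\Gamma/10$ and $f_{\boldsymbol h}=(-1)^{h_1+\dots+h_q}$. Then

$$\mathrm{Reg}(\boldsymbol h)\le\varepsilon_q\quad\Longrightarrow\quad\Pr\big(f_{\boldsymbol h}(\boldsymbol X)\ne\chi(\boldsymbol X)\big)\le\tfrac1{10}.\tag{8}$$

A *statistical query* of tolerance $\tau$ specifies a function $\psi(\boldsymbol x,\boldsymbol y)\in[-1,1]$ and receives its expectation up to an arbitrary error of at most $\tau$ (Kearns, 1998).

**Theorem 2.** *Fix $q$, and let $m$ and $\varepsilon_q$ be as above. Suppose that an algorithm with queries of tolerance $\tau$ attains regret at most $\varepsilon_q$, with probability at least $2/3$, on all well-specified problems with cardinalities in $\{q+1,\dots,2q\}$. Then its worst-case number of queries is at least*

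$$\tau^2\Big(\frac23\binom dq-1\Big).$$

*Conversely, for any fixed $m$, $q$ and $\varepsilon$, regret $\varepsilon$ is attainable on all well-specified problems with at most $q$ cardinalities by $O(d^q)$ queries whose tolerance does not depend on $d$.*

*Proof.* For the lower bound we use the Fourier argument of Blum et al. (1994). Let $\boldsymbol X$ be uniform. For each set $I$ of $q$ features, consider (7) with their parity $\chi_I$. In the null problem, $\boldsymbol Y$ is independent of $\boldsymbol X$ and has distribution $(P_++P_-)/2$.

The expectations of a query under $I$ and under the null differ by $\mathbb E[\chi_I\bar\psi]$, where

$$\bar\psi(\boldsymbol x)=\tfrac14\sum_{\boldsymbol y}\big(P_+(\boldsymbol y)-P_-(\boldsymbol y)\big)\psi(\boldsymbol x,\boldsymbol y)\in[-1,1].$$

By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $I$.

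Answer each query by its null expectation whenever this is permitted, and fix the random choices of the algorithm. If it makes at most $S$ queries, its run agrees with the null run for all but $S\tau^{-2}$ sets $I$. By (8), the output of the null run succeeds for $I$ only if $\mathbb E[f_{\boldsymbol h}\chi_I]\ge4/5$. Parseval's identity allows at most one such $I$. Averaging over the random choices gives $S\tau^{-2}+1\ge\frac23\binom dq$.

For the upper bound, run RFP of order $q$, and estimate the population value of each of its $O(d^q)$ tests within $\alpha/4$. Tolerance $\alpha/(4m)$ suffices for this. Each update lowers $\mathbb E\|\Phi(\boldsymbol Y)-\boldsymbol V\|^2$ by at least $\alpha^2/2$, so there are at most $2m/\alpha^2$ updates. At termination (2) holds, and the proofs of Theorem 1 and Corollary 1(a) apply. □

The cardinalities in the lower bound are within a factor $2$ of each other, and $\varepsilon_q\ge2^{-O(q)}$. The logarithmic dependence of the exponent on $1/\varepsilon$ in Corollary 1(b) is thus also optimal for statistical queries.

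For general algorithms, we reduce from *learning parity with noise* (LPN). The task is to recover $\sigma\in\{0,1\}^N$ from independent samples $(a,\langle a,\sigma\rangle\oplus\nu)$. Here $a$ is uniform, the inner product is taken modulo $2$, and the noise bit $\nu$ equals $1$ with probability $1/4$. The algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$, and we know of none that takes time $2^{o(N/\log N)}$.

**Theorem 3.** *Let $\beta^2$ be rational. Suppose that an algorithm attains regret at most $\varepsilon$, with probability at least $2/3$, on all well-specified problems with $q$ cardinalities. Suppose also that training and prediction take time $(dm/\varepsilon)^{e(q)}$, where $e(q)\ge1$. Then LPN in dimension $N=q^2$ can be solved with constant probability in time $2^{O(q\,e(q))}$.*

*In particular, bounded $e(q)$ gives time $2^{O(\sqrt N)}$, and $e(q)=o(q/\log q)$ gives time $2^{o(N/\log N)}$.*

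*Proof.* Split $a$ into $q$ blocks of $q$ bits. Let $\boldsymbol x(a)$ list all $2^q$ parities of each block, so that $d=q2^q$. Then $\chi=(-1)^{\langle a,\sigma\rangle}$ is the parity of $q$ features, one from each block.

Convert an LPN sample into an example with instance $\boldsymbol x(a)$. Draw its labels from $P_+$ if the observed bit is $0$, and from $P_-$ otherwise. This produces the well-specified problem (7). Run the learner with $\varepsilon=\varepsilon_q$, noting that $dm/\varepsilon=2^{O(q)}$.

If the learner succeeds, (8) provides a function $f$ that agrees with $(-1)^{\langle a,\sigma\rangle}$ on at least nine tenths of all $a$. For the $i$-th unit vector $\boldsymbol e_i$ and uniform $a$, the product $f(a)f(a\oplus\boldsymbol e_i)$ equals $(-1)^{\sigma_i}$ with probability at least $4/5$. Majority votes over $O(\log(2N))$ trials per coordinate recover $\sigma$ with probability at least $9/10$. □

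By Corollary 1(a), RFP achieves $e(q)=O(q)$.

## 7. Reductions to Binary Classification

A large base class cannot be enumerated, and one typically has only a binary learner for it. By Corollary 1(a), this suffices when $q=1$. We now show how severely it can fail when $q=2$.

**Definition 2.** *Let $\mathcal G$ be stored as a list of $M$ functions. A reduction is a possibly randomized learner that accesses the list only through calls. A call either requests the function at a given position or invokes an oracle of order $1$, which may break ties arbitrarily. The cost of the reduction is its worst-case total number of examples and calls.*

Other computation is unrestricted, and the output need not belong to $\mathcal G^m$. The definition covers plug-in rules and structured loss minimizers whose scores are fitted by boosting.

**Theorem 4.** *For all $\beta,\delta>0$, there are $m$ and $s$ such that the following holds for all sufficiently large $M$. For every reduction of cost at most $M^{1/10}$, there are a list $\mathcal G$, an oracle and a problem for which:*

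1. *every label set has cardinality $1$ or $s$;*
2. *the Bayes classifier is unique, lies in $\mathcal G^m$, and has expected $F_\beta$-measure at least $1/2-\delta$;*
3. *the output of the reduction has expected $F_\beta$-measure at most $\delta$.*

The proof rests on a Bayes prediction that is accurate although none of its components, taken alone, carries information about the labels.

**Lemma 3.** *For all $\beta,\delta>0$, there are $m$, $s$ and random sets $\boldsymbol Y,\boldsymbol Z\in\{0,1\}^m$, with $|\boldsymbol Y|\in\{1,s\}$, such that:*

*(i) each $Z_i$ is independent of the vector $\boldsymbol Y$;*

*(ii) $\boldsymbol Z$ is the unique maximizer of $\boldsymbol h\mapsto\mathbb E[F_\beta(\boldsymbol Y,\boldsymbol h)\,|\,\boldsymbol Z]$;*

*(iii) $\mathbb EF_\beta(\boldsymbol Y,\boldsymbol Z)\ge1/2-\delta$, while $\mathbb EF_\beta(\boldsymbol Y,\boldsymbol h)\le\delta$ for every fixed $\boldsymbol h$.*

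The set $\boldsymbol Y$ will usually be a singleton. About half of the time, $\boldsymbol Z$ equals this singleton. Otherwise $\boldsymbol Z$ is a large set that tends to omit it, which cancels the correlation. Rare label sets of size $s$ make these large predictions optimal.

*Proof.* Fix an integer $L\ge4$ and let the integer $\lambda$ tend to infinity. Asymptotic constants may depend on $L$. Put

$$\theta=\lambda^{-4},\qquad r=\lambda^5,\qquad N=\lambda^6,\qquad s=\lambda^9.$$

The labels form disjoint sets $U,A,B$ of sizes $Lr,N,s$, together with a set $J$ of at least $s$ fillers, whose size is chosen last. Define $\rho$, $C$ and $\omega$ by

$$\frac\rho{1-\rho}=\frac{(L-3)r}{Lr-1},\qquad \frac C{bs+N}-\frac C{cs+N}=\frac1{b+N+(L-\frac12)r},\qquad \omega=\theta+\frac{\theta bs-C}N.\tag{9}$$

Thus $C\sim bc\lambda^3$ and $\omega\sim b/\lambda$.

*Construction.* Draw a uniform $j\in U$ and a uniform $r$-subset $R$ of $U$. Independently choose one of three kinds. The kind determines $\boldsymbol Z$, a probability vector $\pi$ on $U$, and the law of an $r$-subset $R'$ of $U$.

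| Kind | Probability | $\boldsymbol Z$ | $\pi$ | $R'$ |
|---|---|---|---|---|
| single | $\rho$ | $\{j\}$ | point mass at $j$ | uniform in $U$ |
| short | $(1-\rho)\frac1L$ | $A\cup(U\setminus R)$ | uniform on $U\setminus R$ | $R$ |
| long | $(1-\rho)\frac{L-1}L$ | $A\cup B\cup(U\setminus R)$ | mass $\frac{L-2}{L-1}$ on $R$ and $\frac1{L-1}$ on $U\setminus R$, uniform within each | uniform in $U\setminus R$ |

Next choose, independently, one of five components, with probabilities proportional to

$$1,\qquad\theta,\qquad\theta(1-1/L),\qquad\omega,\qquad\theta.$$

In the first component, $\boldsymbol Y$ is a singleton drawn from $\pi$. In the other four, $\boldsymbol Y$ is $R'$, $U$, $A$ or $B$, respectively, completed to size $s$ by uniformly chosen fillers. Write the sum of the five weights as $1+w$, so that $w=O(1/\lambda)$.

*Proof of (i).* By symmetry on $U$, the pair consisting of the component and $\boldsymbol Y$ is independent of the kind. This proves (i) for labels outside $U$. It also shows that, given this pair, the probability of $Z_i=1$ averaged over $i\in U$ is always

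$$\bar\mu=\frac{\rho+(1-\rho)(L-1)r}{Lr}.$$

It remains to check that this conditional probability is the same for all $i\in U$. This is clear in the last three components.

In the second component, the single kind treats all labels alike. Given that the kind is not single, a label in $R'$ belongs to $R$ with probability $1/L$. A label outside $R'$ does so with probability $\frac{L-1}L\cdot\frac1{L-1}=1/L$.

In the first component, let $\boldsymbol Y=\{i\}$. Given that the kind is not single, $i\in R$ with probability $1-2/L$. Hence $Z_i=1$ with probability $\rho+2(1-\rho)/L$, which equals $\bar\mu$ by (9). The other labels in $U$ are interchangeable, so their probabilities also equal $\bar\mu$.

*Proof of (iii).* We have $\Pr(\boldsymbol Y=\boldsymbol Z)\ge\rho/(1+w)$ and $\rho\ge(L-3)/(2L-3)$. In the first component, the singleton is uniform on $U$, so any fixed prediction has utility at most $c/(Lr)+w$. Choosing first $L$ and then $\lambda$ large gives (iii).

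*Proof of (ii).* If $\boldsymbol Z=\{j\}$, the prediction $\{j\}$ has utility at least $1/(1+w)$. Any other prediction has utility at most $(\frac c{c+1}+w)/(1+w)$, which is smaller for large $\lambda$.

Now condition on a short or long $\boldsymbol Z$. For $i\in U$, put

$$\xi_i=\theta\big(\Pr(i\in R'\,|\,\boldsymbol Z)-1/L\big).$$

Then $\theta/L^2\le|\xi_i|\le\theta$. For the long kind, $\xi_i>0$ exactly on $U\setminus R$. For both kinds, the positive entries of $\pi$ lie in $[1/(L^2r),1/r]$. We write $\pi(T)$ and $\xi(T)$ for sums over $T\subseteq U$, and note that $|\xi(T)|\le L\lambda$.

Consider first a prediction $\boldsymbol h$ without fillers. Let it consist of $T\subseteq U$, of $a$ labels from $A$, and of $z$ labels from $B$. Put $k=|T|+a+z$, which is at most $2s$ for large $\lambda$. The components of size $s$ give total weight $\omega$ to each label in $A$, weight $\theta$ to each label in $B$, and weight $\theta+\xi_i$ to $i\in U$. By the definition of $\omega$,

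$$v(\boldsymbol h):=\frac{1+w}c\,\mathbb E[F_\beta(\boldsymbol Y,\boldsymbol h)\,|\,\boldsymbol Z]-\theta=\frac{\pi(T)}{b+k}-\frac{C-\xi(T)+(\omega-\theta)(N-a)}{bs+k}.\tag{10}$$

The last numerator is positive for large $\lambda$. We determine the maximizer of $v$ in four steps.

*Step 1: $a=N$.* The first fraction in (10) is at most $1/r=\lambda^{-5}$. If $a\le N/2$, then $v(\boldsymbol h)\le-\Omega(\lambda^{-4})$, whereas $v(A)\ge-O(\lambda^{-6})$.

If $N/2<a<N$, add a label of $A$. The first term of (10) falls by $O(\lambda^{-12})$. The second rises by at least $(\omega-\theta)/(bs+k+1)=\Omega(\lambda^{-10})$. Hence every maximizer has $a=N$.

*Step 2: $z\in\{0,s\}$.* Fix $T$ and $a=N$, and treat $k$ as a real variable. The derivative of (10) has the sign of

$$\big(C-\xi(T)\big)\Big(\frac{b+k}{bs+k}\Big)^2-\pi(T).$$

This expression is strictly increasing in $k$, so the maximum over $z$ is attained only at an endpoint.

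*Step 3: the best $T$ at each endpoint.* Adding $i\in U\setminus T$ changes $v$ by

$$\frac{\pi_i-\pi(T)/(b+k)}{b+k+1}+\frac{\xi_i+(C-\xi(T))/(bs+k)}{bs+k+1}.\tag{11}$$

Since $(C-\xi(T))/(bs+k)=O(\lambda^{-6})$, the second summand has the sign of $\xi_i$ and absolute value $\Theta(\lambda^{-13})$.

For $z=0$, we have $k\sim\lambda^6$. If $\pi_i>0$, the first summand is at least $\Omega(\lambda^{-11})$, so the best $T$ contains the support of $\pi$. If $\pi_i=0$ and $\pi(T)=1$, the first summand is $-(1+o(1))\lambda^{-12}$. The unique best $T$ is therefore $\operatorname{supp}\pi$, with value

$$v_0=\frac1{b+N+|\operatorname{supp}\pi|}-\frac C{bs+N}+O(\lambda^{-8}).$$

For $z=s$, the first summand of (11) is $O(\lambda^{-14})$. The unique best $T$ is $\{i:\xi_i>0\}$, with value

$$v_s=-\frac C{cs+N}+O(\lambda^{-8}).$$

*Step 4: comparison.* By the definition of $C$,

$$v_0-v_s=\frac1{b+N+|\operatorname{supp}\pi|}-\frac1{b+N+(L-\frac12)r}+O(\lambda^{-8}).$$

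For the short kind, the support has size $(L-1)r$, and the difference is $(\frac12+o(1))\lambda^{-7}$. For the long kind, it has size $Lr$, and the difference is $-(\frac12+o(1))\lambda^{-7}$. In both cases, the unique best prediction without fillers is $\boldsymbol Z$.

Finally, fix $\lambda$. The utility $u^*>0$ of this prediction does not depend on $|J|$. If a prediction contains a filler, its other labels contribute at most $(1-\frac1{bs+2s+1})u^*$, because the denominator of $F_\beta$ has grown by at least one. Its fillers contribute at most $cs/|J|$. For large $|J|$, the sum is less than $u^*$. This proves (ii). □

We now hide the components of $\boldsymbol Z$ among other base classifiers. Hazan & Koren (2016) hid good hypotheses from an optimization oracle in online learning. Our decoys form an $\epsilon$-net in the sense of Haussler & Welzl (1987).

*Proof of Theorem 4.* Apply Lemma 3 with $\delta/4$ in place of $\delta$. Let $\boldsymbol X$ be uniform on a set $\mathcal X$ of $D=\lceil M^{1/4}\rceil$ points. Let $\mu_i$ be the product distribution on $\{0,1\}^{\mathcal X}$ whose coordinates have the law of $Z_i$.

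*Decoys.* Halfspaces in $\mathbb R^D$ have VC dimension $D+1$, so they cut out at most $2^{(D+1)^2}$ subsets of the cube. Draw $\lfloor M/m\rfloor$ functions from each $\mu_i$, and complete the list arbitrarily to length $M$. The probability that the list misses a halfspace having $\mu_i$-measure at least $M^{-1/4}$ for some $i$ is at most

$$m\,2^{(D+1)^2}\exp\big(-M^{-1/4}\lfloor M/m\rfloor\big),$$

which is less than $1$ for large $M$. Fix a list $\mathcal G^\circ$ that misses no such halfspace. Then, for every choice of weights, a function drawn from $\mu_i$ strictly beats all members of $\mathcal G^\circ$ with probability less than $M^{-1/4}$.

*The random problem.* Draw independent copies $\boldsymbol Z(\boldsymbol x)$ of $\boldsymbol Z$, one for each $\boldsymbol x\in\mathcal X$. Let the labels at $\boldsymbol x$ follow the law of $\boldsymbol Y$ given $\boldsymbol Z=\boldsymbol Z(\boldsymbol x)$. Obtain $\mathcal G$ by overwriting $m$ distinct random positions of $\mathcal G^\circ$ with the functions $g_i(\boldsymbol x)=Z_i(\boldsymbol x)$.

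By Lemma 3(ii), $(g_1,\dots,g_m)$ is the unique Bayes classifier. Its utility is an average of $D$ independent bounded variables with mean at least $1/2-\delta/4$. It is therefore at least $1/2-\delta$ with probability $1-o(1)$.

*Comparison with an ideal run.* Fix an oracle for $\mathcal G^\circ$. Let the oracle for $\mathcal G$ give the same answer whenever that answer has not been overwritten and is still a maximizer. The *ideal run* of the reduction uses the same examples and random choices as the real run, but its calls are answered from $\mathcal G^\circ$.

The training instances and a fresh test instance are all distinct, except with probability $O(M^{1/5}/D)=o(1)$. Condition on distinct values for them. The pairs $(\boldsymbol Y,\boldsymbol Z)$ at these instances are then independent. By Lemma 3(i), each single function $g_i$ is independent of all the training labels, and hence of the ideal run.

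For a given ideal call, the probability that some $g_i$ strictly beats the answer is thus at most $mM^{-1/4}$. The probability that the returned position was overwritten is at most $m/M$. There are at most $M^{1/10}$ calls, so the two runs coincide with probability $1-o(1)$.

Under the same conditioning, the test label is independent of the ideal run. By Lemma 3(iii), the ideal output has expected utility at most $\delta/4$. The real output therefore has expected utility at most $\delta/4+o(1)$, on average over the random problem. By Markov's inequality, the problems on which its expected utility exceeds $\delta$ have probability at most $1/4+o(1)$. Some problem consequently satisfies all three claims. □

These problems have only two cardinalities. By Corollary 1(a), RFP of order $2$ solves them with a number of examples and calls polynomial in $m$, $\log M$ and $1/\varepsilon$. The ability to fit two base classifiers jointly thus raises the attainable $F_\beta$-measure from nearly $0$ to nearly $1/2$.

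## 8. Conclusion

We examined whether a simple Bayes classifier is enough for efficient and consistent optimization of the $F_\beta$-measure. For nonempty label sets and a finite base class, it is enough when the number $q$ of label cardinalities is bounded: a plug-in rule then succeeds in time polynomial in $|\mathcal G|$, $m$ and $1/\varepsilon$, without a correct probability model. The exponent $q$ is exact for statistical queries at sufficiently small regret and tolerance. For general algorithms and rational $\beta^2$, it cannot be lowered to $o(q/\log q)$ without a faster algorithm for noisy parity. Efficient black-box reductions to ordinary binary classification lose consistency already at $q=2$.

These results concern complexity. The polynomial bounds for RFP are large, and we have not evaluated it experimentally. We also do not know whether the factor $m^{O(q)}$ is necessary, or how the answer changes when empty label sets are allowed.
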